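# Convergence of Hebbian Feedback Networks in Slowly Fading Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A random adaptive bidirectional associative memory (RABAM) is a feedback network whose neurons and learning synapses are driven by Brownian noise at prescribed temperatures. We determine which cooling schedules make a Hebbian RABAM converge to a single equilibrium. The network is assumed dissipative and analytic, with positive amplifications and bounded increasing signals. We also assume one of two things: no neuron's signal and decay functions vanish together, or each neuronal temperature is at least a fixed fraction of every temperature. Convergence with probability one is then equivalent to an explicit series condition. For nonincreasing temperatures the condition is $T(t)\log t\to0$. If it fails, convergence has probability zero. The equilibria need not be isolated.

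Under the first assumption we prove more. Any sufficiently small perturbation, random or not, leaves almost every trajectory eventually near one of finitely many equilibria. Networks that are only smooth converge if the temperatures are integrable and the noise never stops. These results also hold for graded competitive learning with positive signals, under an explicit rate condition. Learning matters: an analytic network with fixed inhibitory synapses can fail to converge at temperature $1/(1+t)$.

## I. Global Stability under Slow Cooling

Global stability means convergence to a fixed point, whatever the initial state and the parameters. Cohen and Grossberg [9] studied it for symmetric networks with fixed synapses. Kosko [15] added unsupervised learning and Brownian noise. His RABAM Theorem asserts that the expected network energy decreases under any annealing schedule.

That assertion needs repair. Its proof treats white noise as a process of finite variance and so omits the Itô term. A network started at an isolated global minimum gains energy as soon as noise acts. Moreover, a decreasing energy would not by itself make the state converge.

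How fast must the noise be cooled for the state to converge? Benaïm's theory [4] shows that fading noise drives bounded trajectories toward a connected set of equilibria. This settles the question when the equilibria are isolated. Contraction conditions [7] force a unique equilibrium. But a theorem for all parameters must allow continua of equilibria, along which noise might carry the state forever. For these, Dereich and Kassing [10] use the Łojasiewicz inequality to prove convergence of bounded trajectories when $T(t)=O(t^{-\beta})$ with $\beta>2$. No theorem for general analytic gradient systems can reach $T(t)=1/(1+t)$, as Section VI shows.

Hebbian networks go far past this barrier. Under the assumptions in the abstract, the RABAM Cooling Theorem of Section IV replaces $t^{-\beta}$ with $o(1/\log t)$. It gives a necessary and sufficient condition for schedules that need not be monotone. The condition is the one already required by a single stable linear equation, in the work of Chan and Williams [8] and of Appleby, Cheng, and Rodkina [3].

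The reason is a sign pattern. At equilibrium each synapse equals the product of two signals. Flipping the signs of suitable coordinates then makes the linearized network cooperative. Analyticity rules out stable continua, and noise shakes the state off the unstable ones.

The closest earlier work concerns globally cooperative systems. Hirsch [11,12] showed that exceptional sets are unordered and that ordered recurrent sets are arcs of equilibria. Jiang [13] used analyticity to exclude such arcs. We adapt both ideas. Benaïm [5] and Benaïm and Faure [6] proved convergence of stochastic approximations of cooperative fields, under conditions on the step sizes and on how the noise excites the system. Angeli and Praly [2] proved robustness for almost every initial state when the unstable equilibria are isolated. Our networks need not be globally cooperative, and their equilibria need not be isolated. Under the first assumption in the abstract, the noise may act on a single synapse, at arbitrarily irregular times.

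Three cases remain outside our results:

- amplifications that vanish;
- networks that satisfy neither of the two assumptions in the abstract;
- competitive learning without the rate condition of Section V, which steep signals generally violate.

## II. The Diffusion and Pathwise Models

Let $n$ neurons be the vertices of a connected simple graph, and write $j\sim i$ for neighbors. Each edge carries one synapse $m_{ij}=m_{ji}$. The two-field model of [15] is the complete bipartite case. A disconnected graph can be treated one component at a time. The Hebbian RABAM is

$$dx_i=-a_i(x_i)\Big[b_i(x_i)-\sum_{j\sim i}S_j(x_j)m_{ij}\Big]dt+\sqrt{T_i}\,dB_i, \tag{1}$$

$$dm_{ij}=\big[-m_{ij}+S_i(x_i)S_j(x_j)\big]dt+\sqrt{T_{ij}}\,dB_{ij}. \tag{2}$$

The state is $Z=(x,m)\in\mathbb R^d$, and $\alpha$ indexes its $d$ coordinates. The $B_\alpha$ are independent standard Brownian motions. The temperatures $T_\alpha(t)\ge0$ are deterministic and locally integrable. We assume throughout:

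**(A1)** The functions $a_i,b_i,S_i$ are $C^\infty$ on $\mathbb R$, with $a_i>0$, $S_i'>0$, and $S_i$ bounded.

**(A2)** The network is dissipative: $b_i(x)\to\pm\infty$ as $x\to\pm\infty$, and $\liminf_{|x|\to\infty}a_i|b_i|>0$.

The network is *analytic* if all $b_i$ and $S_i$ are real analytic. It is *nonsilent* if, for each $i$, the functions $b_i$ and $S_i$ have no common zero. Positive signals, such as the logistic signal, always give a nonsilent network. So do $\tanh$ signals with $b_i=x_i-I_i$ and nonzero inputs $I_i$.

Let $f$ be the drift in (1)–(2). The *pathwise model* is

$$Z_t=Z_0+\int_0^tf(Z_s)\,ds+N_t, \tag{3}$$

where $N$ is any continuous path with $N_0=0$. The diffusion is the case $N_\alpha=\int\sqrt{T_\alpha}\,dB_\alpha$. Put

$$\delta_k=\sup_{k\le t\le k+1}|N_t-N_k|,\qquad \delta(N)=\limsup_{k\to\infty}\delta_k .$$

We say that $N$ *fades* if $\delta(N)=0$.

Kosko's energy is

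$$L=-\sum_{\text{edges}}S_iS_jm_{ij}+\sum_i\int_0^{x_i}S_i'b_i+\frac12\sum_{\text{edges}}m_{ij}^2 .$$

Differentiation gives $f=-G\nabla L$, where $G$ is diagonal with entries $a_i/S_i'$ for neurons and $1$ for synapses. So on each compact set

$$c|f|\le|\nabla L|\le C|f|,\qquad \nabla L\cdot f\le-c|f|^2 . \tag{4}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. The equilibria solve

$$m_{ij}=S_iS_j,\qquad b_i=S_i\sum_{j\sim i}S_j^2 . \tag{5}$$

They form a compact set by (A2). A neuron is *silent* at a state if $S_i=0$ there. By (5), a nonsilent network has no silent neuron at any equilibrium. Let $\lambda(p)$ be the largest real part of an eigenvalue of $Df(p)$. We call an equilibrium $p$ *unstable* if $\lambda(p)>0$.

Let $N^\circ$ interpolate $N$ linearly between integer times, and put $Y=Z-N+N^\circ$. Then $Y=Z$ at integer times. While both paths stay in a fixed ball,

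$$|Y-Z|\le2\delta_k,\qquad |\dot Y-f(Y)|\le C\delta_k\quad\text{on }(k,k+1). \tag{6}$$

The first lemma is a version of the standard limit-set argument in [4].

**Lemma 1.** *Equation (3) has a unique solution on $[0,\infty)$. For each $r>0$ there is $\delta_0>0$ with the following property. If $\delta(N)\le\delta_0$, then for every solution and every large integer $j$ there is an equilibrium $p_j$ with*

$$|Z_t-p_j|\le r\quad\text{for } j\le t\le j+2. \tag{7}$$

*If $N$ fades, the limit set $\Omega$ of a solution is a compact connected set of equilibria on which $L$ is constant.*

**Proof.** The path $Z-N$ solves an ordinary differential equation, which gives local existence and uniqueness. Suppose a coordinate $w$ has drift at most $-c$ whenever $w\ge\rho$. Fix $t_0\le t$. Let $s$ be the last time in $[t_0,t]$ with $w_s\le\rho$, or $s=t_0$ if there is none. Then

$$w_t\le w_s+|N_t-N_s|-c(t-s).$$

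This bounds $w$ above on finite intervals. If $\delta_k\le\delta'<c$ from the integer time $t_0$ on, then $|N_t-N_s|\le\delta'(t-s+3)$, and so $\limsup w_t\le\rho+3\delta'$.

Apply this, with both signs, first to the synapses and then, by (A2), to the neurons. Solutions are therefore global. If $\delta(N)$ is small, they eventually stay in one fixed compact set $K$.

Let $\phi_t$ be the flow of $f$, and suppose $\delta(N)\le\delta_0$. Gronwall's inequality gives $|Z_{j+t}-\phi_tZ_j|\le C\delta_0$ for large $j$ and $0\le t\le2$. Fix $r'>0$. By (4) there is $\eta>0$ such that $L(z)-L(\phi_1z)\ge\eta$ for all $z\in K$ at distance at least $r'$ from the equilibria.

By Sard's theorem, choose regular values $E_0<\dots<E_M$ of $L$, with gaps less than $\eta/2$ and with $L(K)\subset(E_0,E_M)$. By compactness there is $\eta'>0$ such that $\phi_1$ maps each $K\cap\{L\le E_l\}$ into $\{L\le E_l-\eta'\}$. For small $\delta_0$ and large $j$,

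$$|L(Z_{j+1})-L(\phi_1Z_j)|<\min(\eta',\eta/2).$$

So $L(Z_j)$ eventually crosses no $E_l$ upward, and it settles in one interval $(E_{l-1},E_l]$. Then $L(Z_j)-L(\phi_1Z_j)<\eta$, so $Z_j$ is within $r'$ of an equilibrium. Small $r'$ and $\delta_0$ give (7).

If $N$ fades, this holds for every $r$, so $\Omega$ consists of equilibria. It is connected because $Z$ is bounded and continuous. Finally $L(\Omega)$ is a connected set of critical values, hence a point. Q.E.D.

## III. Hebbian Equilibria and the Pathwise Stability Theorem

We use the Perron–Frobenius theorem in the following form. Let $A$ be irreducible with nonnegative off-diagonal entries. Its rightmost eigenvalue is real and simple, and has positive left and right eigenvectors. No other eigenvalue has a positive eigenvector. Also $e^{tA}$ has positive entries for $t>0$.

At an equilibrium $p$ with no silent neuron, put $\sigma_i=\operatorname{sgn}S_i$. Let $\Sigma=\Sigma(p)$ be the diagonal matrix with entries $\sigma_i$ for neurons and $\sigma_i\sigma_j$ for synapses.

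**Lemma 2.** *Let $p$ be an equilibrium with no silent neuron.*

*(a) The matrix $\Sigma\,Df(p)\,\Sigma$ is irreducible with nonnegative off-diagonal entries.*

*(b) Suppose $p$ is not an isolated equilibrium and $\lambda(p)\le0$. Then the equilibria near $p$ lie on a smooth curve $\gamma$ with $\gamma(0)=p$ and $\Sigma\gamma'>0$. On any subarc that consists of equilibria, $\lambda=0$.*

*(c) If the network is analytic and $p$ is not isolated, then $p$ is unstable.*

**Proof.** (a) The off-diagonal entries of $Df$ that are not identically zero are

$$\frac{\partial f_i}{\partial x_j}=a_iS_j'm_{ij},\qquad \frac{\partial f_i}{\partial m_{ij}}=a_iS_j,\qquad \frac{\partial f_{ij}}{\partial x_i}=S_i'S_j\qquad (j\sim i).$$

Since $m_{ij}=S_iS_j$ at $p$, conjugation by $\Sigma$ makes each of them positive. Irreducibility follows because the graph is connected.

(b) The matrix $Df(p)$ is singular, so $\lambda(p)=0$. By (a), its kernel is spanned by a vector $v$ with $\Sigma v>0$. By (4), the Hessian of $L$ at $p$ has the same kernel. So $d-1$ of the equations $\nabla L=0$ define a smooth curve $\gamma$ through $p$, tangent to $v$. Shorten it so that $\Sigma\gamma'>0$ and no signal changes sign along it. On a subarc of equilibria, $Df(\gamma)\gamma'=0$. A positive eigenvector belongs to the rightmost eigenvalue, so $\lambda=0$ there.

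(c) Suppose $\lambda(p)\le0$. Consider the nonisolated equilibria with $\lambda\le0$ and with $\sigma_ix_i\ge\sigma_ix_i(p)$ for all $i$. They form a nonempty compact set. None has a silent neuron, and all have the same signs as $p$. Let $p^*$ maximize $\sum\sigma_ix_i$ over this set.

The curve $\gamma$ given by (b) at $p^*$ is analytic. Along it, the remaining component of $\nabla L$ is an analytic function of one variable with a nonisolated zero. That function vanishes identically, so $\gamma$ consists of equilibria with $\lambda=0$. For small $s>0$, the point $\gamma(s)$ belongs to our set and has larger $\sum\sigma_ix_i$. This is a contradiction. Q.E.D.

Hence an analytic nonsilent network has only finitely many equilibria with $\lambda\le0$, since they form a compact set of isolated points. Call this set $\mathcal P$. The remaining equilibria also form a compact set.

The next lemma shows that trajectories rarely stay near unstable equilibria. Fix a compact set $\mathcal U$ of unstable equilibria and a radius $r$. A solution is *trapped from time $k$* if (7) holds for every $j\ge k$ with points $p_j\in\mathcal U$. Write $\mathcal O(p)=\Sigma(p)[0,\infty)^d$.

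**Lemma 3.** *Let the network be nonsilent. There is $\rho>0$ such that the following holds for all sufficiently small $r$. Let $Z$ and $Z'$ be trapped from time $k$ and have the same noise increments after $k$. Let $p_j$ be the points in (7) for $Z$. Then $Z_k'-Z_k$ cannot be a nonzero vector in $\pm\mathcal O(p_k)$ of length at most $\rho$.*

**Proof.** On $\mathcal U$ we have $\lambda\ge\lambda_0>0$, and $\Sigma$ is locally constant. Let $\ell(p)$ be the unit left eigenvector for $\lambda(p)$ in the interior of $\mathcal O(p)$. It is continuous in $p$. By compactness, $\ell(p)\cdot\xi\ge c|\xi|$ for $\xi\in\mathcal O(p)$.

For two paths $Z,Z'$, let $\Psi(t,u)$ be the propagator of

$$A(t)=\int_0^1Df\big(Z_t+\theta(Z_t'-Z_t)\big)\,d\theta .$$

Suppose both paths stay within $4\rho$ of $p\in\mathcal U$ on $[j,j+2]$. As $\rho\to0$, the matrix $\Psi(t,u)$ tends uniformly to $e^{(t-u)Df(p)}$ on that interval. So we can fix $\rho$ such that, for all $p'\in\mathcal U$ within $2\rho$ of $p$, we have $\Sigma(p')=\Sigma(p)$ and

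$$\Sigma\,\Psi(t,u)\,\Sigma\ \text{ has positive entries if } j\le u,\ u+1\le t\le j+2, \tag{8}$$

$$\ell(p')\cdot\Psi(j+1,j)\xi\ge e^{\lambda_0/2}\,\ell(p)\cdot\xi\quad\text{for }\xi\in\mathcal O(p). \tag{9}$$

Let $r\le\rho$. Put $\xi_j=\pm(Z_j'-Z_j)$, so that $\xi_{j+1}=\Psi(j+1,j)\xi_j$. Suppose $\xi_j\in\mathcal O(p_j)$ and $|\xi_j|\le\rho$. Each path moves at most $2r$ on $[j,j+2]$, so both stay within $4\rho$ of $p_j$. Also $|p_{j+1}-p_j|\le2r$. By (8), $\xi_{j+1}\in\mathcal O(p_{j+1})$. By (9) with $p'=p=p_j$,

$$c\,(e^{\lambda_0/2}-1)|\xi_j|\le\ell(p_j)\cdot(\xi_{j+1}-\xi_j)\le4r .$$

Thus $|\xi_{j+1}|\le|\xi_j|+4r\le Cr$, which is at most $\rho$ if $r$ is small.

By induction, $\xi_j\in\mathcal O(p_j)$ and $|\xi_j|\le\rho$ for all $j\ge k$. But (9) with $p'=p_{j+1}$ makes $\ell(p_j)\cdot\xi_j$ grow exponentially unless $\xi_k=0$. Q.E.D.

We also use two inequalities of Łojasiewicz [16]. Near a critical point $p$ of an analytic function $L$, there is $\theta\in[1/2,1)$ with

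$$|L-L(p)|^\theta\le C|\nabla L|. \tag{10}$$

If the critical point is isolated, then also $|\nabla L(z)|\ge c|z-p|^\nu$ near $p$, for some $\nu\ge1$.

**Pathwise Stability Theorem.** *Let the network be analytic and nonsilent. There are $\delta_0,C,\kappa>0$ with the following property. Let $N$ be any continuous path with $\delta(N)\le\delta_0$. Then for Lebesgue-almost every initial state there is $p\in\mathcal P$ with*

$$\limsup_{t\to\infty}|Z_t-p|\le C\,\delta(N)^\kappa . \tag{11}$$

*In particular, if $N$ fades at any rate, almost every trajectory converges. If $\lambda<0$ on $\mathcal P$, we may take $\kappa=1$.*

**Proof.** Let $\mathcal U$ be the set of all unstable equilibria. Choose $r$ as in Lemma 3, and so small that each point of $\mathcal P$ is more than $3r$ from every other equilibrium. Choose $\delta_0\le r/4$ as in Lemma 1. Consecutive points $p_j$ in (7) are within $2r$ of each other. So either the solution is trapped from some time, or $p_j$ eventually equals one point $p\in\mathcal P$.

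*Trapped solutions are exceptional.* The states at time $k$ whose solutions are trapped from $k$ form a closed set. By Lemma 3, its points on any line parallel to a coordinate axis are more than $\rho$ apart. It has measure zero by Fubini's theorem. The map $Z_0\mapsto Z_k$ is bi-Lipschitz on bounded sets, by Gronwall's inequality. So the corresponding initial states have measure zero. Take the union over $k$.

*All other solutions satisfy (11).* Let $\delta(N)<\delta'\le2\delta_0$. Eventually the path $Y$ of (6) stays in the ball $B(p,2r)$, where $|\nabla L|\ge c|z-p|^\nu$. Put $\rho_0=M(\delta')^{1/\nu}$, with $M$ a large constant. Outside $B(p,\rho_0)$ the error in (6) is a small fraction of $|f|$. So there, by (4),

$$\frac{d}{dt}L(Y)\le-c|Y-p|^{2\nu},\qquad \frac{d}{dt}L(Y)\le-c|Y-p|^\nu|\dot Y| .$$

The first inequality forces $Y$ to return to $B(p,\rho_0)$ at arbitrarily late times. By the second, an excursion that reaches distance $R\ge2\rho_0$ loses energy at least $cR^{\nu+1}$. The energies at its two ends differ by at most $C\rho_0^2$. Hence $R\le C\rho_0^{2/(\nu+1)}$.

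Let $\delta'\downarrow\delta(N)$. This gives (11) with $\kappa=2/(\nu(\nu+1))$, where we use the largest $\nu$ over $\mathcal P$. If $\lambda(p)<0$, we may take $\nu=1$ at $p$. Q.E.D.

## IV. The RABAM Cooling Theorem and Noise Suppression

We return to Brownian noise, for which there will be no exceptional initial states. Put

$$q_k=\max_\alpha\int_k^{k+1}T_\alpha(t)\,dt .$$

The temperatures are *persistent* if $q_k>0$ for infinitely many $k$. They are *balanced* if there is $c_0>0$ with $T_i(t)\ge c_0T_\alpha(t)$ for all neurons $i$, coordinates $\alpha$, and times $t$. The cooling condition, with the convention $e^{-\varepsilon/0}=0$, is

$$\sum_k e^{-\varepsilon/q_k}<\infty\quad\text{for every }\varepsilon>0. \tag{12}$$

The Brownian maximal inequality gives

$$\mathbb P(\delta_k>\varepsilon)\le2d\,e^{-\varepsilon^2/(2dq_k)} . \tag{13}$$

So (12) implies that $N$ fades almost surely.

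**RABAM Cooling Theorem.** *Let the Hebbian network (1)–(2) be analytic. Suppose that it is nonsilent or that its temperatures are balanced. Fix any initial state.*

1. *If (12) holds, then $Z_t$ converges almost surely to an equilibrium. If the temperatures are also persistent, the limit is almost surely not unstable.*
2. *If (12) fails, then $Z_t$ converges with probability zero.*

*For nonincreasing temperatures, (12) holds if and only if $T_\alpha(t)\log t\to0$ for every $\alpha$.*

The proof needs one lemma for each alternative in the hypothesis.

**Lemma 4.** *Let the network be nonsilent and the temperatures persistent. Let $\mathcal U$ and $r$ be as in Lemma 3. Then the probability of being trapped from some time is zero.*

**Proof.** A solution trapped from one time is trapped from every later time. So it suffices to consider times $k$ with $q=\int_k^{k+1}T_\alpha>0$ for some $\alpha$. Let $e_\alpha$ be the coordinate vector, and put

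$$\zeta=\frac{N_\alpha(k+1)-N_\alpha(k)}{\sqrt q},\qquad g=\frac{T_\alpha\mathbf 1_{[k,k+1]}}{\sqrt q},\qquad N_t=N_t^\perp+\zeta\,e_\alpha\int_0^tg .$$

The standard normal variable $\zeta$ and the Gaussian process $N^\perp$ are uncorrelated, hence independent.

Fix $N^\perp$. Suppose distinct values $\zeta,\zeta'$ give solutions $Z,Z'$ trapped from time $k$. If $\zeta'$ is close enough to $\zeta$, then $|Z'-Z|\le\rho$ on $[k,k+2]$. Variation of constants gives

$$Z_{k+2}'-Z_{k+2}=(\zeta'-\zeta)\int_k^{k+1}\Psi(k+2,u)\,e_\alpha\,g(u)\,du .$$

By (8), this is a nonzero vector in $\pm\mathcal O(p_k)=\pm\mathcal O(p_{k+2})$. That contradicts Lemma 3 at time $k+2$. So the values of $\zeta$ that give trapped solutions are isolated. They form a countable set, which has probability zero. Q.E.D.

Silent neurons destroy irreducibility, so the second alternative needs a different argument. It combines a Łojasiewicz length estimate with a coupling of two noise paths. A related coupling was used to escape saddle points in [14].

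**Lemma 5.** *Let the network be analytic. Let the temperatures be balanced and persistent, and let them satisfy (12). Then almost surely $\Omega$ contains no unstable equilibrium.*

**Proof.** Fix an unstable equilibrium $p$, and put $J=Df(p)$ and $\lambda=\lambda(p)$.

*Step 1: a push on some neuron grows.* The matrix $J$ is self-adjoint for the inner product defined by $G(p)^{-1}$. Let $\Pi$ be the orthogonal projection onto its $\lambda$-eigenspace. Then $\Pi e_i\ne0$ for some neuron $i$. Otherwise an eigenvector would have only synaptic components, and (2) would give $\lambda=-1$.

Consider $\dot\xi=A(t)\xi+g(t)e_i$ with $\xi(k)=0$, where $\|A-J\|\le\varepsilon$ and $g\ge0$ is supported in $[k,k+1]$. Put $u=|\Pi\xi|$ and $v=|\xi-\Pi\xi|$ in the new norm. For small $\varepsilon$, variation of constants gives $u\ge c\int g$ and $v\le Mu$ at time $k+1$. Here $c$ and $M$ do not depend on $\varepsilon$. After that time,

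$$\dot u\ge\lambda u-C\varepsilon(u+v),\qquad \dot v\le\lambda'v+C\varepsilon(u+v),$$

for some $\lambda'<\lambda$. For small $\varepsilon$ the cone $v\le Mu$ is therefore invariant, and $\dot u\ge\mu u$ in it, with $\mu=\lambda/2$. So

$$|\xi(t)|\ge c_1e^{\mu(t-k)}\int g\qquad(t\ge k+1). \tag{14}$$

Choose $R$ so that $\|Df-J\|\le\varepsilon$ and (10) hold on $B(p,2R)$.

*Step 2: the solution often leaves $B(p,R)$.* Start at a large integer time $s$ from a point of $B(p,r)$, where $r\le R/4$. Let $t^*$ be the least integer such that

$$c_1e^{\mu(t^*-k)}\sqrt{c_0q_k}>2R\quad\text{for some } k \text{ with } s\le k<t^*.$$

It exists by persistence. Put $\bar q_s=\sup_{j\ge s}q_j$, which tends to zero by (12). Minimality of $t^*$ gives

$$q_j\le\min\big(\bar q_s,\ Ce^{-2\mu(t^*-j)}\big)\qquad(s\le j<t^*). \tag{15}$$

Shift $B_i$ by the path whose derivative is $\sqrt{T_i}\,\mathbf 1_{[k,k+1]}/(\int_k^{k+1}T_i)^{1/2}$. This shift has Cameron–Martin norm one. It adds a push $ge_i$ with $\int g\ge\sqrt{c_0q_k}$. By (14), the original and shifted solutions cannot both stay in $B(p,R)$ on $[s,t^*]$.

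Let $\pi$ be the probability that the original solution leaves. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the shifted one leaves with probability at most $\sqrt{e\pi}$. Hence $\pi+\sqrt{e\pi}\ge1$, and $\pi\ge1/5$.

*Step 3: leaving costs energy.* Put

$$\Delta=\sum_{j=s}^{t^*-1}\Big[\delta_j+\Big(\sum_{l=s}^j\delta_l^2\Big)^\theta\Big].$$

Doob's inequality gives $\mathbb E\delta_j^2\le Cq_j$. Apply Jensen's inequality, (15), and dominated convergence in the index $t^*-j$. This gives $\mathbb E\Delta\to0$ as $s\to\infty$.

Suppose $\Delta$ is small and $Z$ first leaves $B(p,R)$ at a time $t\le t^*$. Until then $Y\in B(p,2R)$. Put

$$w(u)=C\int_s^u\delta_{\lfloor u'\rfloor}^2\,du',\qquad W=L(Y)-L(p)-w .$$

With $C$ large enough, (4) and (6) give $\dot W\le-c|\nabla L(Y)|^2$. By (10), $|W|^\theta\le C|\nabla L(Y)|+w^\theta$. So at almost every time, either $|\nabla L(Y)|\le w^\theta$ or $|\nabla L(Y)|\le-C|W|^{-\theta}\dot W$.

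Let $\varphi(y)=\operatorname{sgn}(y)|y|^{1-\theta}$. Since $W$ is nonincreasing, integration gives

$$R/2\le|Y_t-Y_s|\le C\big[\varphi(W_s)-\varphi(W_t)\big]+C\Delta .$$

The number $W_s$ tends to zero with $r$. So for small $r$ and $\Delta$, the number $W_t$ is at most a negative constant that depends on neither. Since $w(t)$ and $|Y_t-Z_t|$ are also small, we get $L(Z_t)\le L(p)-\eta$, with $\eta>0$ independent of $r$ and $s$. For large $s$ this happens with probability at least $1/10$, uniformly over starting points in $B(p,r)$.

*Step 4: conclusion.* Shrink $r$ so that $L>L(p)-\eta/2$ on $B(p,r)$. Consider the event that $Z_s\in B(p,r)$ for infinitely many integers $s$. On this event, the Markov property and Lévy's zero-one law give, almost surely, $L(Z_t)\le L(p)-\eta$ at arbitrarily late times. But $L(Z_t)$ converges by Lemma 1. So the event has probability zero.

By (7), every point of $\Omega$ is a limit of states at integer times. Countably many such open balls cover the unstable equilibria. Q.E.D.

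**Proof of the RABAM Cooling Theorem.** Assume (12), so that $N$ fades. If the temperatures are not persistent, $Z$ is eventually a bounded trajectory of $f$. By (4) it satisfies the angle condition $\frac{d}{dt}L\le-c|\nabla L||\dot Z|$. Such trajectories converge when $L$ is analytic [1]. Now let the temperatures be persistent.

Suppose the network is nonsilent. Lemma 4 excludes trapping. The proof of the Pathwise Stability Theorem shows that every untrapped solution converges to a point of $\mathcal P$.

Suppose instead that the temperatures are balanced. By Lemma 5, it suffices to show that if $\Omega$ has more than one point, then it contains an unstable equilibrium. Choose $p\in\Omega$ with as few silent neurons as possible. Nearby points of $\Omega$ have the same silent neurons. At these points the silent neurons have the same activations, and their synapses are zero.

Delete the silent neurons. By (5), the points of $\Omega$ near $p$ restrict to equilibria of each remaining connected subnetwork. Since $\Omega$ is connected, $p$ is not isolated in it. So on some subnetwork the restriction of $p$ is a nonisolated equilibrium. By Lemma 2(c), the Hessian of that subnetwork's energy has a negative eigenvalue. This Hessian is a principal submatrix of $\nabla^2L(p)$. Hence $\nabla^2L(p)$ has a negative eigenvalue, and $p$ is unstable. This proves part 1.

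For part 2, suppose $Z_t$ converges with positive probability. On that event, (3) shows that $N_{k+1}-N_k$ converges. So the independent centered Gaussian vectors

$$D_k=(N_{2k+1}-N_{2k})-(N_{2k+2}-N_{2k+1})$$

tend to zero with positive probability. By the second Borel–Cantelli lemma, $\sum_k\mathbb P(|D_k|>\varepsilon)<\infty$ for every $\varepsilon>0$. Some coordinate of $D_k$ has variance at least $\max(q_{2k},q_{2k+1})$. A standard normal variable exceeds $y\ge0$ with probability at least $ce^{-y^2}$. This gives (12).

Finally, $q_k\log k\to0$ implies (12). Conversely, suppose $q_k$ is nonincreasing and (12) holds. Then $ke^{-\varepsilon/q_k}\to0$, so $\limsup q_k\log k\le\varepsilon$ for every $\varepsilon$. For nonincreasing temperatures, $q_k\log k\to0$ is equivalent to the stated limits. Q.E.D.

The Noise Suppression Theorem of [15] concerns mean-squared velocities, which a diffusion does not have. The following corollary bounds the vibration of the state itself, at the borderline cooling rate.

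**Noise Suppression Corollary.** *Let the network be analytic and nonsilent, with persistent temperatures. Suppose $\tau=\limsup q_k\log k$ is sufficiently small. Then from every initial state there is almost surely a point $p\in\mathcal P$ with*

$$\limsup_{t\to\infty}|Z_t-p|\le C\tau^{\kappa/2}.$$

**Proof.** By (13) and the Borel–Cantelli lemma, $\delta(N)\le\sqrt{2d\tau}$ almost surely. Lemma 4 excludes trapping, so (11) holds. Q.E.D.

## V. Smooth Networks and Competitive Learning

Without analyticity, stable arcs of equilibria can occur, and the Łojasiewicz inequality can fail. The sign pattern still gives convergence at integrable temperatures.

**Smooth RABAM Theorem.** *Let the network be nonsilent, but not necessarily analytic. Let the temperatures be persistent, with $\int_0^\infty T_\alpha<\infty$ for all $\alpha$. Then from every initial state, $Z_t$ converges almost surely to an equilibrium that is not unstable.*

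**Proof.** The martingale $N$ converges, so it fades and $Z$ is bounded. In Itô's formula for $L(Z_t)$, the martingale term and the second-order term both converge. So (4) gives $\int_0^\infty|f(Z_t)|^2dt<\infty$ almost surely.

Apply Lemma 4 to the sets of equilibria with $\lambda\ge1/l$, for $l=1,2,\dots$. If the compact set $\Omega$ consisted of unstable equilibria, the solution would be trapped near one of these sets. So almost surely $\Omega$ contains a point with $\lambda\le0$.

Suppose $\Omega$ is not just this point. Every neighborhood of a point in a nontrivial compact connected set contains a nontrivial connected subset. By Lemma 2(b), $\Omega$ then contains an arc $\gamma$ of equilibria with $\lambda=0$. Near each interior point of this arc there are no other equilibria.

Fix such an arc and an interior point $\gamma(0)$. The zero eigenvalue is simple. So nearby points have smooth coordinates $(s,v)$ defined by

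$$z=\gamma(s)+v,\qquad v\in\operatorname{range}Df(\gamma(s)).$$

Here $|f|\ge c|v|$. On the arc, $f=0$ and $\nabla s^{\mathsf T}Df=0$. So $\nabla s\cdot f$ vanishes to second order on the arc, and

$$|\nabla s\cdot f|\le C|f|^2 . \tag{16}$$

Put $\Theta=\chi_1(s)\chi_2(|v|^2)$, with smooth factors supported in a small tube around the arc. Choose $\chi_1(s)=s$ near zero and $\chi_2=1$ near zero. Then $|\nabla\Theta\cdot f|\le C|f|^2$ everywhere. Near the arc this is (16), and on the rest of the support $f\ne0$.

Itô's formula now shows that $\Theta(Z_t)$ converges almost surely. But $\Theta$ is injective on the equilibria near $\gamma(0)$. So almost surely $\Omega$ has at most one point in a fixed neighborhood of $\gamma(0)$. Countably many such neighborhoods cover the interior points of all these arcs. Hence almost surely $\Omega$ contains no such arc. Q.E.D.

Now let the graph be bipartite, with neurons $i$ in the field $F_X$ and $j$ in the field $F_Y$. Replace (2) with the competitive law

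$$dm_{ij}=S_j\,[S_i-m_{ij}]\,dt+\sqrt{T_{ij}}\,dB_{ij}. \tag{17}$$

The argument in [15] treats $S_j$ as taking only the values zero and one. A different energy handles graded signals when the field $F_Y$ moves slowly enough relative to learning.

**Competitive RABAM Theorem.** *Assume (A1) and (A2). Suppose all signals are positive and, for each $j\in F_Y$,*

$$\inf S_j>0,\qquad \Big(\sup\frac{a_jS_j'}{S_j^2}\Big)\sum_{i\sim j}\sup S_i^2<8. \tag{18}$$

*Then the Smooth RABAM Theorem holds for (1), (17). If the network is analytic, so do the Pathwise Stability Theorem, the RABAM Cooling Theorem, and the Noise Suppression Corollary.*

**Proof.** The proofs for nonsilent networks used the learning law only through the bounds in Lemma 1, the inequalities (4), and Lemma 2(a). We check these in turn.

For small $\varepsilon>0$, consider the open region where $|m_{ij}|<\sup S_i+\varepsilon$ on every edge. It is forward invariant under the flow and contains the equilibria, which form a compact set by (A2). Since $\inf S_j>0$, the comparison in Lemma 1 applies. When $\delta(N)$ is small, it eventually confines every solution to a fixed compact subset of this region.

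Replace $L$ with

$$V=\sum_{i\in F_X}\int_0^{x_i}S_i'b_i+\frac12\sum_{j\in F_Y}\int_0^{x_j}S_j'b_j-\sum_{\text{edges}}S_j\Big(S_im_{ij}-\frac12m_{ij}^2\Big).$$

Let $r_i$ and $r_j$ denote the brackets in (1). Put $h_{ij}=S_i-m_{ij}$, and let $m_j$ and $h_j$ be the vectors with entries $m_{ij}$ and $h_{ij}$ for $i\sim j$. Then

$$\frac{\partial V}{\partial x_i}=S_i'r_i,\qquad \frac{\partial V}{\partial x_j}=\frac12S_j'(r_j-m_j\cdot h_j),\qquad \frac{\partial V}{\partial m_{ij}}=-S_jh_{ij}.$$

So $|\nabla V|$ and $|f|$ are both comparable to $|(r,h)|$ on compact sets. Moreover,

$$\nabla V\cdot f=-\sum_ia_iS_i'r_i^2-\sum_j\Big[\frac12a_jS_j'\,r_j(r_j-m_j\cdot h_j)+S_j^2|h_j|^2\Big].$$

Each bracket is positive definite in $(r_j,h_j)$ when $a_jS_j'|m_j|^2<8S_j^2$. By (18), this holds in our region for small $\varepsilon$. So $V$ satisfies (4) on compact subsets of the region. It is analytic if the network is.

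At an equilibrium, $m_{ij}=S_i>0$. The derivatives of the synaptic drift are $\partial f_{ij}/\partial x_i=S_jS_i'>0$ and $\partial f_{ij}/\partial x_j=S_j'h_{ij}=0$. The derivatives of each neuronal drift with respect to neighboring neurons and incident synapses are positive. So Lemma 2(a) holds with $\Sigma=I$. Q.E.D.

## VI. Continua of Equilibria and the Role of Learning

**Analytic Hebbian networks can have continua of equilibria.** Take a central neuron $0$ joined to three leaves, with all $a_i=1$. For each leaf put $w=\tanh x$ and

$$S=\Big(3+\frac{w}{2-w^2}\Big)^{1/2},\qquad b=S\cdot\Big(3+\frac{w(2w^2-1)}{2(1-w^2)}\Big).$$

For the center put $h=(3/\sqrt2)\tanh x_0$ and

$$S_0=(3+h)^{1/2},\qquad b_0=S_0\cdot\Big(9+\frac{h}{9-2h^2}\Big).$$

This network satisfies (A1) and (A2), and it is analytic and nonsilent. The leaf equations in (5) say that each $w_i$ is a root of

$$P(w)=2w^3+2hw^2-w-2h .$$

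For small $h$ there are three distinct roots in $(-1,1)$. Assign one to each leaf. Partial fractions give

$$\sum_{i=1}^3\frac{w_i}{2-w_i^2}=\frac12\Big[\frac{P'(\sqrt2)}{P(\sqrt2)}+\frac{P'(-\sqrt2)}{P(-\sqrt2)}\Big]=\frac{h}{9-2h^2}.$$

This is the central equation in (5). So there is a curve of equilibria.

Let $Z_t$ move back and forth along an arc of this curve, with speed tending to zero. It solves (3) with the fading perturbation $N=Z-Z_0$. Thus the Pathwise Stability Theorem needs its exceptional set.

The next two examples use a test for nonconvergence. Let all temperatures equal $T$, with $\int_0^\infty T=\infty$. Suppose that near each equilibrium there is a smooth function $\chi$ with

$$\nabla\chi\cdot f\le0,\qquad \operatorname{tr}\nabla^2\chi<0. \tag{19}$$

Then convergence has probability zero. To see this, take a small ball around an equilibrium. Itô's formula bounds the expectation of $\int T$ from any fixed time until the next exit from the ball. So the exit occurs almost surely. Countably many such balls cover the equilibria. No other limit is possible: by the proof of part 2 above, convergence with positive probability forces $N$ to fade, and then $f$ vanishes at the limit.

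**Integrability is sharp for smooth networks.** Take one neuron with $a=1$ and a positive signal. Let $b$ satisfy (A1) and (A2), vanish on $[-1,1]$, and have the sign of $x$ elsewhere. Then (19) holds with $\chi=-e^{-x}$ near $[0,1]$ and with $\chi=-e^x$ near $[-1,0]$. So this network converges under no schedule with $\int T=\infty$.

**The logarithmic threshold can fail without learning.** Take three neurons with fixed synapses $m_{ij}=-1$ and

$$a=\operatorname{sech}^2x,\qquad b=\tfrac14\sinh2x-4,\qquad S=2+\tanh x .$$

These functions satisfy (A1) and (A2), and they are analytic and nonsilent. Put $U=\sum\log\cosh x_i$ and $y=x_1+x_2+x_3$. The drift in (1) is $-\nabla H$, where the addition formula for $\cosh$ gives

$$H=\frac U2+\sum_{i<j}\tanh x_i\tanh x_j=\frac U2+e^{-U}\cosh y-1 .$$

Hence

$$\nabla H=\Big(\frac12-e^{-U}\cosh y\Big)\nabla U+e^{-U}\sinh y\,(1,1,1).$$

If the first coefficient vanishes at an equilibrium, that equilibrium lies on the closed curve $\Gamma=\{y=0,\ U=\log2\}$. Otherwise all $x_i$ are equal, and then (1) forces them to be zero.

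Near the origin, (19) holds with $\chi=-(x_1-x_2)^2$. Along $\Gamma$, the functions $U$ and $y$ have independent gradients, and $H$ has a nondegenerate minimum in $(U,y)$. So zero is a simple eigenvalue of $Df$ on $\Gamma$, and the construction behind (16) applies. For large $C$, the function $\psi=s+CH$ satisfies $\nabla\psi\cdot f\le0$ and $\nabla\psi\ne0$ near a given point of $\Gamma$. Then $\chi=-e^{-M\psi}$ satisfies (19) for large $M$.

This network therefore converges with probability zero at temperature $1/(1+t)$. If its three synapses instead learn by (2), the RABAM Cooling Theorem applies. The same neurons then converge almost surely under all nonincreasing schedules with $T_\alpha(t)\log t\to0$.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B., "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM Journal on Optimization*, vol. 16, 531–547, 2005.

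[2] Angeli, D., Praly, L., "Stability Robustness in the Presence of Exponentially Unstable Isolated Equilibria," *IEEE Trans. Automatic Control*, vol. 56, 1582–1592, 2011.

[3] Appleby, J.A.D., Cheng, J., Rodkina, A., "Characterisation of the Asymptotic Behaviour of Scalar Linear Differential Equations with Respect to a Fading Stochastic Perturbation," *Discrete and Continuous Dynamical Systems*, Supplement, 79–90, 2011.

[4] Benaïm, M., "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1–68, 1999.

[5] Benaïm, M., "Convergence with Probability One of Stochastic Approximation Algorithms Whose Average Is Cooperative," *Nonlinearity*, vol. 13, 601–616, 2000.

[6] Benaïm, M., Faure, M., "Stochastic Approximation, Cooperative Dynamics and Supermodular Games," *Annals of Applied Probability*, vol. 22, 2133–2164, 2012.

[7] Centorrino, V., Bullo, F., Russo, G., "Modeling and Contractivity of Neural-Synaptic Networks with Hebbian Learning," arXiv:2204.05382.

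[8] Chan, T., Williams, D., "An 'Excursion' Approach to an Annealing Problem," *Math. Proc. Cambridge Philosophical Society*, vol. 105, 169–176, 1989.

[9] Cohen, M.A., Grossberg, S., "Absolute Stability of Global Pattern Formation and Parallel Memory Storage by Competitive Neural Networks," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 13, 815–826, 1983.

[10] Dereich, S., Kassing, S., "Cooling Down Stochastic Differential Equations: Almost Sure Convergence," arXiv:2106.03510.

[11] Hirsch, M.W., "Systems of Differential Equations That Are Competitive or Cooperative II: Convergence Almost Everywhere," *SIAM Journal on Mathematical Analysis*, vol. 16, 423–439, 1985.

[12] Hirsch, M.W., "Chain Transitive Sets for Smooth Strongly Monotone Dynamical Systems," *Dynamics of Continuous, Discrete and Impulsive Systems*, vol. 5, 529–543, 1999.

[13] Jiang, J.-F., "Attractors for Strongly Monotone Flows," *Journal of Mathematical Analysis and Applications*, vol. 162, 210–222, 1991.

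[14] Jin, C., Ge, R., Netrapalli, P., Kakade, S.M., Jordan, M.I., "How to Escape Saddle Points Efficiently," *Proc. International Conference on Machine Learning*, 2017.

[15] Kosko, B., "Structural Stability of Unsupervised Learning in Feedback Networks," USC-SIPI Report 144, April 1989.

[16] Łojasiewicz, S., *Ensembles semi-analytiques*, IHES lecture notes, 1965.
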